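# A DIRECT PROOF OF AN EXTENDED INEQUALITY OF KOLMOGOROV

Claude

*Autonomous unpublished manuscript*

**ABSTRACT :** Chandra and Ghosal (1997) bounded the probability that the averages of independent random variables ever become positive after a given time. We prove their bound by writing a maximum of partial products in nested form and replacing each factor by its mean. The proof uses no martingale, stopping time or earlier maximal inequality. Their sub-Gaussian and sub-Bernoulli bounds follow under their conditions on the parameters, provided that the condition on the range of the moment generating functions is imposed on every summand. An example shows that the sub-Gaussian bound can fail otherwise.

*Key words and phrases :* Independent summands; Lindley's recursion; probability inequalities; sub-Gaussian variables.

*AMS (2020) Subject Classification :* Primary 60E15, 60G50.

## 1. INTRODUCTION

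Let $\bar X_k$ be the proportion of successes in the first $k$ of a sequence of independent trials with success probability $p$. An inequality of Kolmogorov (1963), in the sharpened form that follows from Banjevic (1984) and Young, Seaman and Marco (1987), reads

$$P\Big\{\sup_{k\ge n}|\bar X_k-p|\ge\varepsilon\Big\}\le 2\exp(-2n\varepsilon^2),\qquad \varepsilon>0,\ n\ge1. \tag{1.1}$$

Chandra and Ghosal (1997) derived (1.1), and extensions to unequally distributed summands, from one bound for independent random variables (rvs), which is Theorem 2.1 below. They proved it by applying Doob's maximal inequality to an exponential martingale. Zhou, Sakhanenko and Guo (2020, Lemma 1) obtained an equivalent bound by the same argument, and this is the simplest earlier proof known to us. Howard, Ramdas, McAuliffe and Sekhon (2020) give a general account of the martingale method.

This note obtains the bound from an algebraic identity and Fubini's theorem. The argument descends from the inductive proofs of Lundberg's ruin inequality and of the waiting time bound of Kingman (1970); Remark 2.2 says what is borrowed. Section 2 contains the proof and the sub-Gaussian inequality, and Section 3 treats sub-Bernoulli variables. The separate result of Chandra and Ghosal on U-statistics is not considered.

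## 2. MAIN RESULTS

Throughout, $X_1,X_2,\ldots$ are independent real rvs, $\bar X_k=(X_1+\cdots+X_k)/k$ and $M_j(t)=E\exp(tX_j)\in(0,\infty]$. We write $a\vee b=\max(a,b)$, with products evaluated before $\vee$.

**THEOREM 2.1.** *For every $n\ge1$,*

$$P\{\bar X_k\ge0\text{ for some }k\ge n\}\le\inf_{t\ge0}\ \sup_{k\ge n}\ \prod_{j=1}^kM_j(t). \tag{2.1}$$

The event in (2.1) contains $\{\sup_{k\ge n}\bar X_k>0\}$, so this includes Theorem 2.1 of Chandra and Ghosal (1997).

*Proof.* For a positive rv $W$, put $\|W\|=\sup_{x>0}xP\{W\ge x\}$. If $Z$ is positive and independent of $W$, then

$$\|1\vee W\|\le1\vee\|W\|,\qquad \|ZW\|\le (EZ)\,\|W\|. \tag{2.2}$$

The first rule holds because $xP\{1\vee W\ge x\}$ equals $x$ for $x\le1$ and $xP\{W\ge x\}$ for $x>1$. For the second, integrate $xP\{zW\ge x\}\le z\|W\|$ in $z$ against the law of $Z$.

Fix $t\ge0$ for which the supremum in (2.1) is finite, and put $Z_j=\exp(tX_j)$ and $m_j=EZ_j$. For $N>n$ and any positive numbers $z_j$, taking out common factors gives

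$$\max_{n\le k\le N}z_1\cdots z_k=z_1\cdots z_n\big(1\vee z_{n+1}(1\vee\cdots(1\vee z_N)\cdots)\big). \tag{2.3}$$

On the right, each variable multiplies an expression in later variables only. We may therefore apply (2.2) from left to right, until only $\|1\|=1$ remains:

$$
\begin{aligned}
P\Big\{\max_{n\le k\le N}Z_1\cdots Z_k\ge1\Big\}
&\le\big\|Z_1\cdots Z_n\big(1\vee Z_{n+1}(1\vee\cdots(1\vee Z_N)\cdots)\big)\big\|\\
&\le m_1\cdots m_n\big(1\vee m_{n+1}(1\vee\cdots(1\vee m_N)\cdots)\big)\\
&=\max_{n\le k\le N}m_1\cdots m_k .
\end{aligned}
$$

Since $\bar X_k\ge0$ implies $Z_1\cdots Z_k\ge1$, letting $N\to\infty$ gives (2.1). **Q.E.D.**

*Remark 2.1.* The martingale proof divides $Z_1\cdots Z_k$ by its mean, checks the martingale property, applies a maximal inequality, and undoes the division by bounding each mean by the largest. The maximal inequality needs its own proof, usually through a first crossing time and optional stopping (see, e.g., Ramdas and Manole (2023, Section 4.1)). If that inequality is taken for granted, the two proofs are of similar length. The simplification is that the proof above has none of these steps and is complete as it stands. Even Markov's inequality is not assumed, since it is the case $W=1$ of the second rule in (2.2). The proof also explains the form of the bound: it is the expression (2.3) evaluated at the means.

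*Remark 2.2.* Identity (2.3) is a multiplicative form of the recursion of Lindley (1952), and $\|\cdot\|$ is the usual weak $L^1$ quasi-norm. The second rule in (2.2) is the known fact that a p-value divided by an independent e-value is a p-value; see Ignatiadis, Wang and Ramdas (2024) and Ramdas and Manole (2023, Theorem 1.2).

The idea of carrying a tail bound through the recursion is that of Kingman (1970) and of the textbook induction for Lundberg's inequality. There the summands are identically distributed, $t$ satisfies $M_1(t)\le1$, and one fixed tail bound is preserved at every step. Kizinevič and Šiaulys (2018) have a related bound for unequal distributions when every $M_j(t)\le1$. What is added here is to let the constant in the tail bound follow the same recursion as the rvs. This gives the whole of (2.1), with no restriction on the $M_j(t)$.

*Definition 2.1* (Chandra and Ghosal). Let $\alpha\ge0$ and $0<\beta\le\infty$. An integrable rv $X$ is *sub-Gaussian*, written SG$(\alpha,\beta)$, if $E\exp[t(X-EX)]\le\exp(\alpha t^2)$ for $0\le t<\beta$.

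For any sequence $\{a_j\}$ and $k>n$, we write $\bar a_n=n^{-1}\sum_{j=1}^n a_j$ and $\bar a_{nk}=(k-n)^{-1}\sum_{j=n+1}^ka_j$.

**THEOREM 2.2.** *Fix $n\ge1$ and $\varepsilon>0$, and let each $X_j$ be SG$(\alpha_j,\beta_j)$. Suppose that $\bar\alpha_n>0$, that $\varepsilon/(2\bar\alpha_n)\le\beta_j$ for all $j\ge1$, and that $\bar\alpha_{nk}\le2\bar\alpha_n$ for all $k>n$. Then*

$$P\Big\{\sup_{k\ge n}(\bar X_k-E\bar X_k)\ge\varepsilon\Big\}\le\exp[-n\varepsilon^2/(4\bar\alpha_n)]. \tag{2.4}$$

*Proof.* Take $0<\delta<\varepsilon$ and $t=\delta/(2\bar\alpha_n)$, so that $t<\beta_j$ for all $j$. For $k\ge n$ we have $\alpha_1+\cdots+\alpha_k\le(2k-n)\bar\alpha_n$, and hence

$$\prod_{j=1}^kE\exp[t(X_j-EX_j-\delta)]\le\exp[(2k-n)\bar\alpha_nt^2-k\delta t]=\exp[-n\delta^2/(4\bar\alpha_n)].$$

By Theorem 2.1 for the rvs $X_j-EX_j-\delta$, the last quantity bounds the probability in (2.4). Let $\delta\uparrow\varepsilon$. **Q.E.D.**

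*Remark 2.3.* Chandra and Ghosal state the condition on $\beta_j$ only for $j\ge n$, but their display (2.7) also uses it for $j<n$. It cannot be omitted for those indices. Take $n=2$, $\varepsilon=3$, $X_1=\xi-1$ with $\xi$ standard exponential, and $X_j=0$ for $j\ge2$. Then $X_1$ is SG$(1,1/2)$, because

$$\log M_1(t)=\sum_{r\ge2}\frac{t^r}{r}\le\frac{t^2}{2(1-t)}\le t^2,\qquad 0\le t<1/2,$$

and the other $X_j$ are SG$(0,\infty)$. All the conditions hold except the one on $\beta_1$. The left side of (2.4) is $P\{\xi\ge7\}=e^{-7}$, while the right side is $e^{-9}$.

To recover (1.1) we use the lemma of Hoeffding (1963): a rv with values in an interval of length $c$ is SG$(c^2/8,\infty)$.

**COROLLARY 2.1.** *If each $X_j$ takes values in some interval of length $c>0$, then*

$$P\Big\{\sup_{k\ge n}|\bar X_k-E\bar X_k|\ge\varepsilon\Big\}\le2\exp(-2n\varepsilon^2/c^2),\qquad\varepsilon>0,\ n\ge1.$$

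*Proof.* Apply Theorem 2.2 to $\{X_j\}$ and to $\{-X_j\}$, with every $\alpha_j=c^2/8$. **Q.E.D.**

## 3. THE SUB-BERNOULLI CASE

Let $0\le p\le1$ and $0<\beta\le\infty$. Following Chandra and Ghosal, call an integrable rv $X$ *sub-Bernoulli*, written SB$(p,\beta)$, if

$$E\exp[t(X-EX)]\le e^{-pt}(1-p+pe^t),\qquad0\le t<\beta.$$

By convexity of the exponential, every rv with values in $[0,1]$ is SB$(EX,\infty)$.

Let each $X_j$ be SB$(p_j,\beta_j)$. Fix $n\ge1$ and $\varepsilon>0$ with $0<\bar p_n<1-\varepsilon$, and set

$$t_0=\log\frac{(\bar p_n+\varepsilon)(1-\bar p_n)}{\bar p_n(1-\bar p_n-\varepsilon)},\qquad g(p)=e^{-t_0(p+\varepsilon)}(1-p+pe^{t_0}),$$

$$L(p,\varepsilon)=(p+\varepsilon)\log\frac{p+\varepsilon}{p}+(1-p-\varepsilon)\log\frac{1-p-\varepsilon}{1-p}.$$

Since $1-\bar p_n+\bar p_ne^{t_0}=(1-\bar p_n)/(1-\bar p_n-\varepsilon)$, we have $g(\bar p_n)=\exp[-L(\bar p_n,\varepsilon)]$. The next result is Theorem 3.1 of Chandra and Ghosal, with the condition on $\beta_j$ again stated for all the indices at which their proof uses it.

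**THEOREM 3.1.** *In this setting, suppose that $t_0<\beta_j$ for all $j\ge1$ and that $g(\bar p_{nk})\le1$ for all $k>n$. Then*

$$P\Big\{\sup_{k\ge n}(\bar X_k-E\bar X_k)\ge\varepsilon\Big\}\le\exp[-nL(\bar p_n,\varepsilon)]. \tag{3.1}$$

*Proof.* Put $D_k=\bar X_k-E\bar X_k$. The arithmetic-geometric mean inequality, applied separately to $j\le n$ and to $n<j\le k$, gives

$$\prod_{j=1}^kE\exp[t_0(X_j-EX_j-\varepsilon)]\le\prod_{j=1}^kg(p_j)\le g(\bar p_n)^n\,g(\bar p_{nk})^{k-n}\le g(\bar p_n)^n,$$

where the factor involving $\bar p_{nk}$ is absent if $k=n$. By Theorem 2.1, the right side of (3.1) bounds $P\{D_k\ge\varepsilon\text{ for some }k\ge n\}$.

It remains to exclude a supremum that is not attained. Hoeffding's lemma for a Bernoulli rv gives $e^{-pt}(1-p+pe^t)\le\exp(t^2/8)$, so each $X_j$ is SG$(1/8,t_0)$. With $\delta=\min(\varepsilon/2,t_0/4)$, Theorem 2.2 gives $P\{\sup_{k\ge m}D_k\ge\delta\}\le\exp(-2m\delta^2)\to0$ as $m\to\infty$. Almost surely, then, $D_k<\varepsilon/2$ for all large $k$, and the supremum in (3.1) is attained whenever it is at least $\varepsilon$. **Q.E.D.**
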